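# Exact Disturbance Localization with Sparse Random Actuation in Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized system level synthesis (SLS), with or without predictions, asks for a closed loop in which the effect of each disturbance is exactly zero outside a neighborhood of its source. Existing guarantees obtain this from actuators covering the boundary of every neighborhood, or assume it. We show that sparse random actuators can replace such boundaries.

Take any stabilizable linear network with nearest-neighbor coupling and bounded subsystem dimension, on a connected $N$-node graph of sub-exponential growth. Add a direct actuator at each node independently with probability $p$. For every fixed $p\in(0,1)$, with high probability all disturbances can be contained exactly, for all time, within range $(2+o(1))\ln N/\ln\frac1{1-p}$. The same holds for possibly unstable scalar grids with nonzero couplings and no other actuators. For worst-case plants the constant $2$ is optimal, even with perfect predictions.

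Under bounded dynamics, local well-conditioned costs and a uniform condition on balls up to one fixed radius, each range-$\kappa$ optimal response costs at most $1+O(e^{-c\kappa})$ times the centralized one, with probability $1-O(e^{-c\kappa})$. No network-wide stabilizability margin is needed. This yields a regret bound for predictive SLS on underactuated networks. Finally, for bounded-degree graph families with growth rate $\omega$, the critical density for finite-horizon localization of all plants is exactly $1-1/\omega$.

**Keywords:** Networked control systems, System level synthesis, Localizability, Predictive control.

## 1 Introduction

System level synthesis scales to large networks because it confines each disturbance to a neighborhood of the node where it enters [2, 3]. The design problem then splits into small independent problems, and the controller needs only local messages. Wu, Yu and Li [1] added disturbance predictions to this framework, under the name PredSLS, and bounded the regret in terms of the communication range $\kappa$.

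All of this requires the locality constraint to be feasible. The sufficient condition used in [1, 4] is a rank condition under which every state on the boundary of a neighborhood is directly actuated. We call such a boundary a *fence*. Every node needs its own fence, so on a typical graph the condition forces actuation at every node. Zhou and Matias [5] instead assume that local deadbeat feedback exists, and they point out that stabilizability and spatial decay do not imply it.

These results leave sparse actuation unexplained. If a small random fraction of a planar grid is actuated, the unactuated nodes percolate, and most nodes are enclosed by no fence. This raises the following question.

> *Can disturbances be contained exactly when the actuators do not enclose them? If so, what communication range does a given actuator density require, and how much performance is lost?*

We answer it for independently placed actuators.

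1. **Exact localization at every density.** If fences of radius up to $\kappa$ would contain disturbances, then random actuators of density $p$ contain them within range $\kappa$. The failure probability at a node is at most $(1-p)^{\kappa/2}$ times a polynomial in the size of its neighborhood (Theorem 3.1). The bound does not depend on the entries of the system matrices. With direct actuators, the hypothesis holds for every stabilizable plant.

2. **Near-optimality without a global margin.** On graphs of sub-exponential growth with regular costs, exact localization has exponentially small relative cost, for both causal and predictive responses (Theorem 4.1). Fences need a uniform constant only up to one fixed radius. This covers unstable grids controlled by random actuators alone. If one constant works at all radii, range $O(p^{-1}\log N+\log(1/\epsilon))$ gives relative loss $\epsilon$ (Theorem 4.2). Theorem 4.3 bounds the regret of PredSLS.

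3. **Matching limits.** For worst-case plants the range $2\ln N/\ln\frac1{1-p}$ is asymptotically necessary, and predictions do not reduce it (Theorem 5.1). Among bounded-degree graph families, every positive density suffices if and only if the growth is sub-exponential (Theorem 5.2).

**Table 1.** Comparison with related guarantees.

| | Shin et al. [6] | Wu et al. [1] | Zhou, Matias [5] | This paper |
|---|---|---|---|---|
| Exact containment | No | From actuated boundaries | From assumed local deadbeat feedback | From random actuators of any density |
| Uniform constants needed on | Whole network | Every $\kappa$-ball | Whole network | Balls up to a fixed radius |
| Predictions | No | Yes | No | Yes |
| Guarantee | Deterministic | Deterministic | Deterministic | High probability over the placement |

### Related Work

**Distributed control.** Truncated optimal gains are near-optimal under uniform stability or stabilizability assumptions [6, 7]. The resulting closed loops are generally dense, as are those of virtually localized SLS [8]. The closest result to ours is [5]. It truncates the centralized response and repairs the residual with an assumed local controller. We use the same cut-and-repair step, but prove that the local controllers exist.

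**Localizability.** For a given plant and placement, localizability is a disturbance decoupling problem with stability and can be decided by geometric methods [10]. Conger et al. [9] give rank tests under which locality constraints preserve controllability. Such tests apply to one instance and do not say which density or range will pass.

**Techniques.** Random actuator schedules have been used to approximate controllability Gramians [11]. Our sampling lemma is related to sampling arguments for matroids [12] and leverage scores [13]. El Alaoui and Montanari [14] showed that a little random side information makes estimation local on amenable graphs. Finitely supported eigenvectors are a known obstruction to unique continuation on graphs [15]. We also use Widman's hole-filling argument [16], a standard first-passage estimate [17], the decay of inverses of banded operators [18], and Lyons' second-moment method on trees [19].

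**Notational conventions.** Graph distance is $d(i,j)$, and $\mathcal N^r(i)$ is the ball of radius $r$ about $i$. The symbol $\|\cdot\|$ denotes Euclidean, $\ell_2$ and induced norms. For a signal $z$ and a node set $U$, $\|z\|_U$ is the $\ell_2$ norm of its components in $U$.

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes. Let $g$ be a nondecreasing function with $|\mathcal N^r(i)|\le g(r)$ for all $i$ and $r$. Node $i$ has $n_i\le\bar n$ states, and
$$x_{t+1}=Ax_t+Bu_t+Dv_t+w_t. \tag{1}$$
The blocks $A^{ij}$ and $B^{ij}$ vanish when $d(i,j)>1$.

The input $u$ drives the *fixed* actuators, and $B=0$ is allowed. The input $v$ drives the *optional* actuators. The matrix $D$ is block diagonal, with blocks $D^i\in\mathbb R^{n_i\times n_i}$ of any rank. When $D=I$ we call these actuators *direct*.

Optional actuators exist only on a set $S$, which contains each node independently with probability $p\in(0,1)$. The plant and the cost are fixed before $S$ is drawn. The set $S$ is constant in time and known to the designer.

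For a trajectory $z=(x,u,v)$, put
$$\mathcal Zz=\big(x_0,\ (x_{t+1}-Ax_t-Bu_t-Dv_t)_{t\ge0}\big).$$
A *response* to data $b=(\xi,w)$, with $w\in\ell_2$, is a trajectory $z\in\ell_2$ such that $\mathcal Zz=b$ and $v$ is supported in $S$. Its cost is
$$\|z\|_{\mathsf C}^2=\sum_{t\ge0}z_t^\top\mathsf Cz_t,\qquad \mathsf C=\operatorname{diag}(Q,R),$$
where $R$ weights $(u,v)$.

### 2.1 Assumptions

Each result states which of the following it uses.

**Assumption 1 (Sub-exponential growth).** The function $g$ does not depend on $N$, and $\ln g(r)=o(r)$.

**Assumption 2 (Regularity).** For some $L\ge1$, we have $\|[A\ B\ D]\|\le L$ and $L^{-1}I\preceq Q,R\preceq LI$. The blocks $Q^{ij}$ and $R^{ij}$ vanish when $d(i,j)>1$.

The next condition concerns the plant alone. It says that a complete fence would work if it were installed.

**Definition 1 (Fence condition).** Let $M\ge1$. The plant satisfies $\mathrm F(\ell,M)$ if the following holds for every node $i$, every $r\le\ell$ and every $\xi$ supported in $\mathcal N^r(i)$. There is a trajectory with $\mathcal Zz=(\xi,0)$ such that

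- $x$ and $u$ are supported in $\mathcal N^{r+1}(i)$;
- $v$ is supported in $\mathcal N^{r+2}(i)\setminus\mathcal N^r(i)$, without regard to $S$;
- $\sum_te^{4t/M}\|z_t\|^2\le M^2\|\xi\|^2$.

We write $\mathrm F(\ell)$ if this holds for some $M$, and $\mathrm F(\infty,M)$ if it holds for all $\ell$.

**Proposition 1 (Plants satisfying the fence condition).**

(a) *Suppose that $(A,B)$ is stabilizable and that, for $j\ne i$, the ranges of $A^{ij}$ and $B^{ij}$ lie in the range of $D^i$. Then $\mathrm F(\infty,M)$ holds for some $M$. If $\|[A\ B]\|$, $\|D^\dagger\|$ and $\|K_0\|$ are at most $L$, and $\|(A+BK_0)^t\|\le L\gamma^t$ with $\gamma<1$, then $M$ depends only on $L$ and $\gamma$.*

(b) *Let $D=I$. Then $\mathrm F(\ell)$ holds if and only if no ball of radius $\ell$ supports a vector $\lambda\ne0$ with $\lambda^*A=\zeta\lambda^*$, $\lambda^*B=0$ and $|\zeta|\ge1$.*

(c) *Let $\mathcal G$ be a grid of fixed dimension with side at least $2\ell+2$. Let the nodes be scalar, with $B=0$, $D=I$ and $\|A\|\le L$. Suppose $|A^{ij}|\ge a>0$ for neighbors along the first axis. Then $\mathrm F(\ell,M)$ holds, with $M$ depending only on $\ell$, $L$, $a$ and the dimension.*

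The proof is in Appendix A. The range condition in (a) is automatic when $D=I$. It also holds for swing equations and mass-spring networks, where couplings and inputs both act as forces. If $A$ is stable, (a) applies with $B=0$. Part (c) requires no stability.

### 2.2 Problem Statement

Suppose the data $b$ are supported at node $i$. As in [1], a response is *$\kappa$-localized* if $x$ is supported in $\mathcal N^\kappa(i)$ and $(u,v)$ is supported in $\mathcal N^{\kappa+1}(i)$.

**Definition 2 (Localizability).** Node $i$ is *$\kappa$-localizable* if, for every initial state $\xi$ at $i$, the data $(\xi,0)$ have a $\kappa$-localized response with a stable rational transform.

This is feasibility of the $i$th block column of the infinite-horizon localized SLS problem. When every node is $\kappa$-localizable, the standard SLS realization stabilizes (1) using only $(\kappa+1)$-hop messages [3, 4].

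**Performance benchmark.** Let $J^\star(b)$ be the least cost of a response to $b$, and let $z^\star(b)$ be the minimizer. Let $J^\kappa(b)$ be the least cost of a $\kappa$-localized response. Both use the same set $S$, and both equal $+\infty$ when infeasible. Data $(\xi,0)$ give the causal subproblems of PredSLS. Data $(0,w)$ give its non-causal subproblems, since a response may anticipate $w$.

## 3 Localization without a Fence

**Theorem 3.1 (Exact localization).** *Let $\kappa\ge1$ and suppose $\mathrm F(\kappa)$ holds. Then for every node $i$,*
$$\Pr(i\text{ is not }\kappa\text{-localizable})\le\kappa\,\bar n^2g(\kappa+1)^2(1-p)^{\kappa/2}.$$

The proof is in Appendix C, and its idea is as follows. Start with a fence close to $i$. Any input that cannot be applied there is treated as a new disturbance and passed to the next fence. Passing on only the missing inputs would in general never end. Instead, the actuators present in all shells are chosen jointly so that nothing is left after the last shell.

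A finite-dimensional space of rational signals contains every input this process needs. In that space, each shell removes an expected fraction $p$ of the remaining linear obstructions.

**Corollary 3.2 (Range for the whole network).** *Fix $p$, $\bar n$ and $\eta>0$, and let Assumption 1 hold. Put*
$$\kappa=\Big\lceil(2+\eta)\frac{\ln N}{\ln\frac1{1-p}}\Big\rceil.$$
*If $\mathrm F(\kappa)$ holds, then all nodes are $\kappa$-localizable with probability at least $1-N^{-\eta/2+o(1)}$.*

This follows from a union bound, because $g(\kappa+1)=N^{o(1)}$. By Proposition 1, it applies to every stabilizable plant with $D=I$. For large $N$ it also applies to scalar grids with equal sides, nonzero couplings and no fixed actuators.

## 4 Performance Analysis

### 4.1 Decay of the Cost Gap

**Theorem 4.1 (Near-optimality from a local condition).** *Let Assumptions 1 and 2 hold. There is a radius $\ell=\ell(p,g,\bar n)$ with the following property. If $\mathrm F(\ell,M)$ holds, there are $c,C>0$, depending only on $p,g,\bar n,L,M$, such that for every node $i$ and every $\kappa$, with probability at least $1-Ce^{-c\kappa}$,*
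$$J^\kappa(b)\le(1+Ce^{-c\kappa})\,J^\star(b)\qquad\text{for all data }b\text{ supported at }i. \tag{2}$$

The proof is in Appendix D. The constants do not depend on $N$ or on the cost of stabilizing the whole network.

That independence matters for grids. Suppose $A$ has nonnegative entries and diagonal $2$. An impulse at the center of an unactuated ball of radius $r$ grows at least like $2^t$ for $r$ steps, under any controller. Random placement leaves such balls with $r\to\infty$ as $N\to\infty$. The uniform stabilizability assumed in [5, 6] therefore fails, while Theorem 4.1 applies through Proposition 1(c).

The rate $c$ given by this proof can be very small when $p$ is small. A uniform margin gives a rate that is independent of $p$.

**Theorem 4.2 (Density, range and performance).** *Let Assumption 2 and $\mathrm F(\infty,M)$ hold. There are $c,C>0$, depending only on $L$, $M$ and the maximum degree, such that for every $i$ and $\kappa\ge1$, inequality (2) holds with probability at least*
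$$1-2\kappa\,\bar n^2g(\kappa+1)^3e^{-cp\kappa}.$$

The proof is in Appendix D. We may always take $g\le N$ and $\kappa\le N$. For fixed $\bar n$, the range
$$\kappa=O\big(p^{-1}\log N+\log(1/\epsilon)\big)$$
therefore gives relative loss at most $\epsilon$ at all nodes, with probability at least $1-1/N$.

### 4.2 Regret Bound

We use the uncertainty model of [1]. The initial state is zero. The disturbance $w$ and its prediction $\widehat w$ vanish for $t\ge T$, and their entries are bounded by $W$. The error $e=w-\widehat w$ satisfies $\sum_t\|e_t^i\|^2\le\bar\varepsilon$ at every node. The dynamic regret $\mathrm{DR}$ of a controller is the supremum of $\|z\|_{\mathsf C}^2-J^\star(0,w)$ over these pairs $(w,\widehat w)$.

Let $\Psi^i\widehat w^i$ be the optimal $\kappa$-localized response to $(0,\widehat w^i)$. Let $\Phi^i\xi$ be the optimal $\kappa$-localized response to an initial state $\xi$ at $i$. The infinite-horizon PredSLS closed loop is
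$$z_t=\sum_i\Big[(\Psi^i\widehat w^i)_t+\sum_{s<t}\Phi^i_{t-1-s}\,e_s^i\Big]. \tag{3}$$
It is causal in $w$ and has the local realization given in [1]. The centralized predictive controller CC is (3) without locality constraints.

**Theorem 4.3 (Regret under sparse actuation).** *Under the hypotheses of Theorem 4.1 there are $c',C'>0$, with the same dependencies, such that for $\kappa\ge C'\ln N$ the following holds with probability at least $1-e^{-c'\kappa}$. If (1) is stabilizable with the actuators in $S$, then PredSLS is feasible, and for all $T$, $W$ and $\bar\varepsilon$,*
$$\Big|\sqrt{\mathrm{DR}(\mathrm{PredSLS})}-\sqrt{\mathrm{DR}(\mathrm{CC})}\Big|\le e^{-c'\kappa}\,\Gamma\sqrt T\,\big(W+\sqrt{\bar\varepsilon}\big),\qquad \mathrm{DR}(\mathrm{CC})\le\Gamma^2N\bar\varepsilon.$$
*Here $\Gamma$, which depends on $S$, is the gain from $\|w\|$ to $\|z\|_{\mathsf C}$ of the centralized LQR loop.*

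The proof is in Appendix E. The stabilizability condition always holds in the setting of Proposition 1(a). For large grids it holds with high probability by Corollary 3.2.

The bound in [1] multiplies $\bar\varepsilon$ by the squared size of a $\kappa$-neighborhood. Theorem 4.3 shows that beyond logarithmic range, any non-monotonic dependence on $\kappa$ is confined to an exponentially shrinking band around the regret of CC.

## 5 Limits of Localization

**Theorem 5.1 (The range is optimal).** *Fix $p$ and $\eta\in(0,2)$, and let Assumption 1 hold. Put $\kappa=\lfloor(2-\eta)\ln N/\ln\frac1{1-p}\rfloor$. For large $N$, every such graph carries a scalar plant with $D=I$, $\|A\|\le2$ and $\|B\|\le1$ such that:*

- *$(A+BK_0)^2=0$ for a gain with $\|K_0\|\le3$;*
- *with probability tending to one, there is a node at which neither a unit initial state nor a perfectly predicted unit impulse has a $\kappa$-localized response.*

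Now let $\mathfrak G$ be any family of finite connected graphs of bounded degree. Let $\bar g(r)$ be the largest size of a ball of radius $r$ in the family. Since $\bar g$ is submultiplicative, the growth rate $\omega=\lim_r\bar g(r)^{1/r}$ exists, and $\bar g(r)\ge\omega^r$.

Call a node *$(\kappa,T)$-localizable* if the support constraints of Definition 2 can be met for $x_0,\dots,x_T$, with no requirement afterwards.

**Theorem 5.2 (Critical density).** *Let $D=I$.*

(a) *For every plant on a graph in $\mathfrak G$, stabilizable or not, and every node $i$,*
$$\Pr\big(i\text{ is not }(\kappa,T)\text{-localizable}\big)\le T\bar n\,\bar g(\kappa+1)(1-p)^{\kappa+1}.$$
*If $p>1-1/\omega$, this bound decays exponentially in $\kappa$.*

(b) *If $p<1-1/\omega$, there is $c>0$ with the following property. For every $\kappa$, some graph in $\mathfrak G$ carries a scalar plant, with $\|A\|\le\frac12$ and $B=0$, that has a node which fails to be $(\kappa,\kappa+1)$-localizable with probability at least $c$.*

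Both theorems are proved in Appendix F.

For fixed $\bar n$ and $D=I$, consider the worst probability, over nodes and stabilizable plants on $\mathfrak G$, that a node is not $\kappa$-localizable. By Theorems 3.1 and 5.2(b), it tends to zero as $\kappa\to\infty$ for every $p>0$ if and only if $\omega=1$. Thus the growth assumption of [1] is exactly the condition under which every actuator density suffices.

## 6 Conclusion and Future Directions

On graphs of sub-exponential growth, random actuators of any positive density can replace the actuated boundaries assumed in localized SLS. The required range is logarithmic with a sharp constant. Under the stated regularity conditions, the loss against centralized control is exponentially small.

The results assume a known plant, state feedback and no communication delay within the range. The lower bounds concern worst-case plants, so particular models such as diffusion may need less range. Other open problems are the best dependence on $p$ in Theorem 4.1 and the critical density for the infinite-horizon problem when $\omega>1$.

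## References

[1] Y. Wu, J. Yu, T. Li. System-level performance and communication tradeoff in networked control with predictions. arXiv:2508.13475, 2025.

[2] Y.-S. Wang, N. Matni, J. C. Doyle. Separable and localized system-level synthesis for large-scale systems. *IEEE Trans. Automat. Control* 63, 2018.

[3] J. Anderson, J. C. Doyle, S. H. Low, N. Matni. System level synthesis. *Annual Reviews in Control* 47, 2019.

[4] J. Yu, Y.-S. Wang, J. Anderson. Localized and distributed $\mathcal H_2$ state feedback control. *American Control Conference*, 2021.

[5] C. Zhou, J. Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.

[6] S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.* 61, 2023.

[7] R. Zhang, W. Li, N. Li. On the optimal control of network LQR with spatially-exponential decaying structure. arXiv:2209.14376, 2022.

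[8] N. Matni, Y.-S. Wang, J. Anderson. Scalable system level synthesis for virtually localizable systems. *IEEE Conference on Decision and Control*, 2017.

[9] L. Conger, Y. Lin, A. Wierman, E. Mazumdar. Characterizing controllability and observability for systems with locality, communication, and actuation constraints. arXiv:2403.18956, 2024.

[10] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 1985.

[11] M. Siami, A. Olshevsky, A. Jadbabaie. Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606, 2018.

[12] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* 82, 1998.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[14] A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields* 181, 2021.

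[15] N. Peyerimhoff, M. Täufer, I. Veselić. Unique continuation principles and their absence for Schrödinger eigenfunctions on combinatorial and quantum graphs and in continuum space. arXiv:1702.05299, 2017.

[16] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.

[17] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Math.* 1180, 1986.

[18] S. Demko, W. F. Moss, P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[19] R. Lyons. Random walks and percolation on trees. *Ann. Probab.* 18, 1990.

## Appendix A: Proof of Proposition 1

For a node set $U$, let $\chi$ be the coordinate projection onto $U$. Let $\partial U$ be the set of endpoints of edges that join $U$ to its complement. If $\mathcal Zz=b$ and $b$ is supported in $U$, then
$$\mathcal Z(\chi z)=b+(0,e),\qquad e_t=(\chi A-A\chi)x_t+(\chi B-B\chi)u_t. \tag{4}$$
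The $(j,k)$ block of $\chi A-A\chi$ is $(\chi_j-\chi_k)A^{jk}$, and likewise for $B$. Hence $e$ is supported in $\partial U$. Up to signs, the commutator consists of the two off-diagonal corners of $[A\ B]$, so
$$\|e_t\|\le\|[A\ B]\|\,\|z_t\|_{\partial U}.$$

**(a)** Take a stabilizing gain $K_0$ and set $x_t=(A+BK_0)^t\xi$, $u_t=K_0x_t$ and $v=0$. Apply (4) with $U=\mathcal N^{r+1}(i)$. The residual $e$ lies at distances $r+1$ and $r+2$ from $i$, and it lies in the range of $D$. So $(\chi x,\chi u,D^\dagger e)$ satisfies the dynamics and the support constraints. Its norm at time $t$ is at most $C\gamma^t\|\xi\|$, where $C$ depends only on $L$. Any sufficiently large $M$ works.

**(b)** Regard the states in $\mathcal B=\mathcal N^r(i)$ as a subsystem. Its inputs are $u$ on $\mathcal N^{r+1}(i)$ and the states at distance $r+1$. By the Hautus test, it is stabilizable exactly when $\mathcal B$ supports no vector $\lambda$ as in the statement.

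If it is stabilizable, use zero inputs at time $0$ and stabilizing feedback afterwards. The equations (1) can then fail only at distances $r+1$ and $r+2$, and we choose $v$ to satisfy them there. There are finitely many balls, so one $M$ works for all of them.

Conversely, suppose such a $\lambda$ exists. Every trajectory with the supports in Definition 1 has $\lambda^*x_t=\zeta^t\lambda^*\xi$. For a suitable $\xi$ this does not decay.

**(c)** The ball $\mathcal B$ misses one of the two faces orthogonal to the first axis. Given $\lambda\ne0$ supported in $\mathcal B$, take a node $j$ of its support that is nearest to this face. Let $k$ be the neighbor of $j$ toward the face. Then $\lambda_k=0$, while $(\lambda^*A)_k=\bar\lambda_jA^{jk}\ne0$.

So $\mathcal B$ supports no left eigenvector, and the subsystem in (b) is controllable. Its minimum-energy deadbeat control over $|\mathcal B|$ steps depends continuously on the entries of $A$. These entries range over a compact set, and there are finitely many shapes of $\mathcal N^{r+2}(i)$. This gives a uniform $M$. ∎

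## Appendix B: A Sampling Lemma

Let $E_1,\dots,E_m$ be finite-dimensional inner product spaces, and let $F_k:E_k\to E_{k+1}$ be fixed linear maps. Let $\Pi_k$ be independent random orthogonal projections on $E_k$ with $\mathbb E\Pi_k=pI$.

We say that vectors $a_k\in\operatorname{ran}\Pi_k$ *absorb* $f\in E_1$ if the recursion
$$y_1=f-a_1,\qquad y_{k+1}=F_ky_k-a_{k+1} \tag{5}$$
ends with $y_m=0$.

**Lemma 1 (Absorption along a chain).**

(a) *With probability at least $1-(1-p)^m\dim E_m$, every $f\in E_1$ can be absorbed.*

(b) *Suppose $\|F_k\|\le\Lambda$, where $\Lambda\ge1$. With probability at least $1-2(1-p/3)^m\dim E_m$, every $f$ can be absorbed with $\|y_k\|\le3(2\Lambda)^{k-1}\|f\|$ for all $k$.*

*Proof.* Set $E_{m+1}=E_m$ and $F_m=I$.

**(a)** Let $C_{m+1}=\{0\}$ and $C_k=F_k^{-1}(C_{k+1})+\operatorname{ran}\Pi_k$. Then $C_1$ is the space of absorbable vectors.

The subspace $X_k=(F_k^{-1}C_{k+1})^\perp$ is independent of $\Pi_k$, and $\dim X_k\le\operatorname{codim}C_{k+1}$. Let $P_k$ be the orthogonal projection onto $X_k$. Then
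$$\operatorname{codim}C_k=\dim(X_k\cap\ker\Pi_k)\le\operatorname{tr}\big(P_k(I-\Pi_k)\big).$$
Taking expectations gives $\mathbb E\operatorname{codim}C_k\le(1-p)\,\mathbb E\operatorname{codim}C_{k+1}$. Iterate and apply Markov's inequality.

**(b)** Put $\beta=1/(2\Lambda^2)$ and fix $s>0$. Define positive semidefinite operators by $V_{m+1}=sI$, $H_k=\beta F_k^*V_{k+1}F_k$ and
$$V_k=H_k-H_k\Pi_k(I+\Pi_kH_k\Pi_k)^{-1}\Pi_kH_k.$$
Thus $\langle f,V_kf\rangle$ is the minimum of $\|a\|^2+\langle f-a,H_k(f-a)\rangle$ over $a\in\operatorname{ran}\Pi_k$. By dynamic programming,
$$\langle f,V_1f\rangle=\min_{a_1,\dots,a_m}\Big\{\sum_k\beta^{k-1}\|a_k\|^2+s\beta^m\|y_m\|^2\Big\}. \tag{6}$$

Let $\psi(H)=\operatorname{tr}\big(H(I+H)^{-1}\big)$. Since $F_k/\Lambda$ is a contraction, $\psi(H_k)\le\psi(V_{k+1}/2)$. We claim that, conditionally on $\Pi_{k+1},\dots,\Pi_m$,
$$\mathbb E\,\psi(V_k/2)\le(1-p/3)\,\psi(H_k). \tag{7}$$

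Drop the index $k$. By continuity we may assume $H\succ0$, so that $V=(H^{-1}+\Pi)^{-1}$. Put $Y=(I+2H^{-1})^{-1}\preceq I$. Then $\psi(V/2)=\operatorname{tr}(Y^{-1}+2\Pi)^{-1}$, and the Woodbury identity gives
$$(Y^{-1}+2\Pi)^{-1}=Y-Y\Pi\big(\tfrac12I+\Pi Y\Pi\big)^{-1}\Pi Y\preceq Y-\tfrac13Y\Pi Y.$$
Summing over the eigenvalues $\mu\in[0,1]$ of $Y$, we obtain
$$\mathbb E\,\psi(V/2)\le\sum\mu\Big(1-\frac{p\mu}3\Big),\qquad\psi(H)=\sum\frac{2\mu}{1+\mu}.$$
The function $(1+\mu)(1-p\mu/3)$ is nondecreasing on $[0,1]$, so it is at most $2(1-p/3)$. This proves (7).

Iterating gives $\mathbb E\psi(V_1/2)\le(1-p/3)^m\dim E_m$. If $\|V_1\|>2$, then $\psi(V_1/2)>\frac12$. So $\|V_1\|\le2$ with the stated probability. These events decrease as $s$ increases, so their intersection over $s$ has at least the same probability.

On this intersection, let $s\to\infty$ in (6) and take a limit point of the minimizers. It absorbs $f$ and satisfies $\|a_k\|\le\sqrt2(\sqrt2\Lambda)^{k-1}\|f\|$. Induction in (5) gives the bound on $y_k$. ∎

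## Appendix C: Proof of Theorem 3.1

Fix $i$, and fix $M$ such that $\mathrm F(\kappa,M)$ holds. Put $m=\lceil\kappa/2\rceil$ and $\nu=\bar ng(\kappa+1)$.

### C.1 Rational Responses

**Lemma 2.** *For each $r\le\kappa$, the trajectories in Definition 1 can be chosen as $z_t=G_t\xi$ with*
$$\sum_tG_t\zeta^t=P(\zeta)/q(\zeta).$$
*Here $P$ is a matrix polynomial of degree less than $\nu$, and $q$ is a scalar polynomial with no zeros in $|\zeta|<e^{2/M}$.*

*Proof.* Consider undisturbed trajectories that have the supports in Definition 1 and finite energy $\sum_te^{4t/M}\|z_t\|^2$. Their initial states form a subspace $\mathcal V$ of dimension at most $\nu$. It contains all states supported in $\mathcal N^r(i)$.

For $\xi\in\mathcal V$, the trajectory of least energy exists, is unique and is linear in $\xi$, by the projection theorem. Write $z_0=\Omega\xi$ and $x_1=\bar F\xi$ for this trajectory.

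The constraints are time invariant and the weight is exponential. So the tail from time $1$ is the minimizer for $x_1\in\mathcal V$, and hence $z_t=\Omega\bar F^t\xi$. Finite energy forces the spectral radius of $\bar F$ on $\mathcal V$ to be at most $e^{-2/M}$. Apply Cramer's rule with $q(\zeta)=\det(I-\zeta\bar F)$. ∎

The same argument, with the unweighted cost and the actuators in $S$, shows that the optimal columns $\Phi^i$ in (3) are stable and rational.

### C.2 Construction of the Localized Response

For $0\le k<m$, let $G^k$ and $q_k$ be given by Lemma 2 with $r=2k$. Define the disjoint shells
$$\mathcal J_k=\{j:\ d(i,j)\in\{2k-1,2k\}\},\qquad1\le k\le m.$$
The $v$-component of $G^k$ is supported in $\mathcal J_{k+1}$.

Let $E_k$ be the space of $v$-signals supported in $\mathcal J_k$ in which each coordinate has a generating function
$$\frac{P(\zeta)}{q_0(\zeta)\cdots q_{k-1}(\zeta)},\qquad\deg P<k\nu.$$
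Then $\dim E_k\le k\nu^2$. Give $E_k$ the norm $\|y\|_M^2=\sum_te^{2t/M}\|y_t\|^2$, which is finite by Lemma 2.

Let $\Pi_k$ delete the components outside $S$. These maps are independent orthogonal projections on the spaces $E_k$, and $\mathbb E\Pi_k=pI$.

For $1\le k<m$ and $y\in E_k$, define
$$(\mathcal T_ky)_t=-\sum_{s<t}G^k_{t-1-s}Dy_s.$$
This is well defined because $Dy_s$ is supported in $\mathcal N^{2k}(i)$. It satisfies
$$\mathcal Z(\mathcal T_ky)=(0,-Dy)=\mathcal Z(0,0,y). \tag{8}$$

Let $F_ky$ be the $v$-component of $\mathcal T_ky$. The convolution multiplies the denominator by $q_k$ and raises the degree of the numerator by at most $\nu$. Hence $F_k$ maps $E_k$ into $E_{k+1}$. Neither $E_k$ nor $F_k$ depends on $S$.

Given $\xi$ at $i$, let $f\in E_1$ be the $v$-component of $G^0\xi$. If $a_1,\dots,a_m$ absorb $f$, set
$$z=G^0\xi+\sum_{k=1}^{m-1}\big(\mathcal T_ky_k-(0,0,y_k)\big). \tag{9}$$
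This trajectory has the following properties.

- By (8), $\mathcal Zz=(\xi,0)$.
- By (5) and $y_m=0$, its $v$-component is $\sum_ka_k$, which is supported in $S\cap\mathcal N^{2m}(i)$.
- Its $x$- and $u$-components are supported in $\mathcal N^{2m-1}(i)$, and $2m-1\le\kappa$.
- Its transform is stable and rational.

So $i$ is $\kappa$-localizable whenever every $f$ can be absorbed. By Lemma 1(a), this fails with probability at most $m\nu^2(1-p)^m\le\kappa\nu^2(1-p)^{\kappa/2}$. ∎

### C.3 A Bound on the Gain

Put $K_\ell=2M(12LM^2)^\ell$. Call a node $j$ *$\ell$-good* if, for every $w\in\ell_2$ supported at $j$, the data $(0,w)$ have an $\ell$-localized response of norm at most $K_\ell\|w\|$. This event depends only on $S\cap\mathcal N^{\ell+1}(j)$.

**Lemma 3.** *Let $\ell\ge1$. Under Assumption 2 and $\mathrm F(\ell,M)$, each node fails to be $\ell$-good with probability at most*
$$\delta_\ell=2\ell\,\bar n^2g(\ell+1)^2e^{-p\ell/6}.$$

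*Proof.* Use the construction above with $\kappa=\ell$. Since $\|G_t^k\|\le Me^{-2t/M}$, Young's inequality in the weighted norm gives
$$\|\mathcal T_k\|\le L\sum_{t\ge0}e^{(t+1)/M}Me^{-2t/M}\le6LM^2=:\Lambda.$$
The event of Lemma 1(b) fails with probability at most $\delta_\ell$. On that event, (9) gives
$$\|z\|_M\le3M\|\xi\|\sum_{k=0}^{m-1}(2\Lambda)^k\le(2\Lambda)^\ell\|\xi\|.$$
The $\ell$-localized response of least weighted norm is linear in $\xi$ and obeys the same bound. Its coefficient at time $t$ therefore has norm at most $(2\Lambda)^\ell e^{-t/M}$. Convolving it with $w$ gives a response with gain at most $2M(2\Lambda)^\ell=K_\ell$. ∎

## Appendix D: Proofs of Theorems 4.1 and 4.2

We may assume $J^\star(b)<\infty$. Write $z^\star=z^\star(b)$. By optimality, $z^\star$ is $\mathsf C$-orthogonal to every response to zero data. So every response $z$ to $b$ satisfies
$$\|z\|_{\mathsf C}^2=J^\star(b)+\|z-z^\star\|_{\mathsf C}^2. \tag{10}$$

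### D.1 Cutting along Good Nodes

Put $K'=LK_\ell\sqrt{g(\ell+1)}$ and $\Theta=L^2(1+K')$. Let $\Sigma(U)$ be the set of nodes within distance $\ell+2$ of $\partial U$.

**Lemma 4.** *Suppose $i\in U$ and every node of $\partial U$ is $\ell$-good. Then*
$$\|z^\star\|_{U^c}^2\le\Theta\,\|z^\star\|_{\Sigma(U)}^2. \tag{11}$$
*If also $U\subseteq\mathcal N^{\kappa-\ell-1}(i)$, then*
$$J^\kappa(b)-J^\star(b)\le2L\big(\|z^\star\|_{U^c}^2+K'^2\|z^\star\|_{\partial U}^2\big). \tag{12}$$

*Proof.* Let $e$ be the residual (4) of $\chi z^\star$. For each $j\in\partial U$, choose an $\ell$-localized response $\rho_j$ to $(0,e^j)$ with $\|\rho_j\|\le K_\ell\|e^j\|$. Put $\rho=\sum_j\rho_j$. Each node lies in the supports of at most $g(\ell+1)$ of these terms, so $\|\rho\|\le K'\|z^\star\|_{\partial U}$.

The trajectory $\chi z^\star-\rho$ is a response to $b$. It differs from $z^\star$ by $z^{\rm out}+\rho$, where $z^{\rm out}=(I-\chi)z^\star$. Under the extra hypothesis it is $\kappa$-localized, and (10) gives (12).

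For (11), orthogonality of $z^\star$ and $z^{\rm out}+\rho$ gives
$$\|z^{\rm out}\|_{\mathsf C}^2=-\langle\chi z^\star,z^{\rm out}\rangle_{\mathsf C}-\langle z^\star,\rho\rangle_{\mathsf C}.$$
Since $\mathsf C$ couples only adjacent nodes, the right side is at most
$$L\|z^\star\|_{\partial U}^2+L\|z^\star\|_{\Sigma(U)}\|\rho\|\le L(1+K')\|z^\star\|^2_{\Sigma(U)}.$$
Now use $\mathsf C\succeq L^{-1}I$. ∎

### D.2 Proof of Theorem 4.1

**Step 1: Choice of scale.** Put $\sigma=2\ell+6$. By Assumption 1, we can fix $\ell=\ell(p,g,\bar n)$ so that
$$2g(\sigma)\sqrt{g(1)\delta_\ell}\le e^{-1}.$$
Let $h=\lfloor(\kappa-\ell)/\sigma\rfloor$. We may assume $h\ge1$, since smaller values of $\kappa$ are covered by enlarging $C$.

Call a node $j$ *safe* if every node of $\mathcal N^1(j)$ is $\ell$-good. A node is unsafe with probability at most $g(1)\delta_\ell$. For nodes at pairwise distance at least $\sigma$, these events are independent.

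**Step 2: Every long path meets many safe nodes.** Consider sequences $j_0=i,j_1,\dots,j_h$ whose pairwise distances are at least $\sigma$ and whose consecutive distances equal $\sigma$. There are at most $g(\sigma)^h$ of them. The probability that one of them has at least $h/2$ unsafe nodes among $j_1,\dots,j_h$ is at most
$$g(\sigma)^h\,2^h\,(g(1)\delta_\ell)^{h/2}\le e^{-h}.$$
Assume from now on that this does not occur. The event does not depend on $b$.

Give an edge weight $1$ if both its endpoints are $\ell$-good, and weight $0$ otherwise. Let $\tau(j)$ be the least weight of a path from $i$ to $j$.

Take a simple path from $i$ to a node at distance at least $h\sigma$. Starting from $j_0=i$, let $j_{a+1}$ be the successor of the last node of the path that lies in $\mathcal N^{\sigma-1}(j_a)$. This is defined for $a<h$, because $d(i,j_a)\le a\sigma$. It produces a sequence of the kind counted above.

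The edge of the path that enters each safe $j_a$ has weight $1$. Hence
$$d(i,j)\ge h\sigma\quad\Longrightarrow\quad\tau(j)>h/2. \tag{13}$$

**Step 3: Hole filling.** Let $s=\lfloor h/(2\sigma)\rfloor$, and put $U_k=\{\tau\le k\sigma\}$ for $0\le k\le s$.

An edge leaving $U_k$ must have weight $1$. So $\partial U_k$ consists of $\ell$-good nodes, and on it $\tau\in\{k\sigma,k\sigma+1\}$. Since $\tau$ changes by at most $1$ along an edge,
$$\Sigma(U_k)\subseteq\{k\sigma-\ell-2\le\tau\le k\sigma+\ell+3\}.$$
These sets are disjoint, and $\Sigma(U_l)\subseteq U_k^c$ for $l>k$.

Put $\mathcal E_k=\sum_{l=k}^s\|z^\star\|^2_{\Sigma(U_l)}$. For $k<s$, (11) gives $\mathcal E_{k+1}\le\Theta(\mathcal E_k-\mathcal E_{k+1})$. Since $\mathcal E_0\le LJ^\star(b)$, it follows that
$$\mathcal E_s\le\Big(\frac\Theta{1+\Theta}\Big)^sL\,J^\star(b).$$

By (13), $U_s\subseteq\mathcal N^{h\sigma-1}(i)\subseteq\mathcal N^{\kappa-\ell-1}(i)$. Applying (11) and (12) to $U_s$ gives
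$$J^\kappa(b)-J^\star(b)\le2L(\Theta+K'^2)\,\mathcal E_s.$$
Both $h$ and $s$ grow linearly in $\kappa$, which proves the theorem. ∎

### D.3 Proof of Theorem 4.2

Take $r$ to be the diameter in Definition 1, so that the fence is empty and $v=0$. Choose the trajectories linearly in $\xi$, as in Lemma 2, and convolve them with $w$. This gives a right inverse of $\mathcal Z$ of norm at most $3M^2$, for every $S$.

Restrict $\mathcal Z$ and compress $\mathsf C$ to trajectories with $v$ supported in $S$. Then $\mathcal Z\mathsf C^{-1}\mathcal Z^*\succeq(9LM^4)^{-1}I$. The self-adjoint operator
$$\mathsf H=\begin{bmatrix}\mathsf C&\mathcal Z^*\\ \mathcal Z&0\end{bmatrix}$$
couples only adjacent nodes. By the Schur complement formula, $\|\mathsf H\|$ and $\|\mathsf H^{-1}\|$ are at most some $C_0=C_0(L,M)>1$.

The optimum $z^\star$ is the first component of $\mathsf H^{-1}(0,b)$. As in [1, 6], expand
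$$\mathsf H^{-1}=C_0^{-2}\sum_{k\ge0}\mathsf H\,(I-C_0^{-2}\mathsf H^2)^k.$$
The $k$th term couples nodes at distance at most $2k+1$ and has norm at most $(1-C_0^{-4})^k$. Also $\|b\|^2\le(1+L)^2LJ^\star(b)$. So there are $c_1,C_1>0$, depending only on $L$ and $M$, such that
$$\|z^\star\|^2_{\{j:\,d(i,j)\ge r\}}\le C_1e^{-c_1r}J^\star(b). \tag{14}$$

We may replace $g(r)$ by the largest actual size of a ball of radius $r$. Then $g(r)\le g(1)^r$, so $K'^2\le C_2^\ell$ for all $\ell\ge1$, where $C_2$ depends only on $L$, $M$ and the maximum degree. Fix $\theta\in(0,\frac18]$ with $C_2^\theta\le e^{c_1/4}$.

For $\kappa\ge8$, take $\ell=\lceil\theta\kappa\rceil$ and $U=\mathcal N^{\lfloor\kappa/2\rfloor}(i)$. Then $U\subseteq\mathcal N^{\kappa-\ell-1}(i)$. By Lemma 3, all of $\partial U$ is $\ell$-good except with probability at most
$$g(\kappa)\delta_\ell\le2\kappa\bar n^2g(\kappa+1)^3e^{-p\theta\kappa/6}.$$
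When all of $\partial U$ is $\ell$-good, (12) and (14) give a relative gap of at most $Ce^{-c_1\kappa/4}$.

Take $c=\min(\theta/6,c_1/4)$. For $\kappa<8$ the stated probability bound is vacuous. ∎

## Appendix E: Proof of Theorem 4.3

With probability at least $1-NCe^{-c\kappa}$, inequality (2) holds at every node. If (1) is stabilizable, every $J^\star(b)$ is finite. Hence every $J^\kappa(b)$ is finite, and PredSLS is feasible.

Put $\alpha=(Ce^{-c\kappa})^{1/2}$. By (2) and (10), each localized optimum is within $\alpha\sqrt{J^\star(b)}$ of the centralized optimum in the norm $\|\cdot\|_{\mathsf C}$. Comparison with the LQR loop gives
$$J^\star(0,\widehat w^i)\le\Gamma^2\bar nTW^2,\qquad J^\star(\xi,0)\le\Gamma^2\|\xi\|^2.$$
Also $\sum_t\|e_t^i\|\le\sqrt{T\bar\varepsilon}$. The triangle inequality in (3) now gives
$$\|z^{\rm PredSLS}-z^{\rm CC}\|_{\mathsf C}\le\alpha\,\Gamma N\sqrt{\bar nT}\,\big(W+\sqrt{\bar\varepsilon}\big).$$

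Identity (10) holds for arbitrary data. So the regret of either trajectory is its squared distance from $z^\star(0,w)$, and the square roots of the two regrets differ by at most the bound above. The same then holds for their suprema. Taking $c'=c/4$ and $C'$ large absorbs the factors $N$, $C$ and $\bar n$, both here and in the probability.

Finally, let $z^{\rm LQR}(e)$ be the LQR response to $e$. By linearity,
$$z^{\rm CC}-z^\star(0,w)=z^{\rm LQR}(e)-z^\star(0,e).$$
By (10), its squared norm is at most $\|z^{\rm LQR}(e)\|_{\mathsf C}^2\le\Gamma^2N\bar\varepsilon$. ∎

## Appendix F: Proofs for Section 5

### F.1 Proof of Theorem 5.1

Let $m=\lceil\kappa/2\rceil$, so that $\kappa+1\le2m+1\le\kappa+2$. Choose a maximal set of centers at pairwise distance at least $2\kappa+5$. It has at least $N/g(2\kappa+4)=N^{1-o(1)}$ elements.

For large $N$ we have $g(\kappa+2)<N$, so a geodesic of length $2m+1$ starts at each center. These geodesics are disjoint.

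On each geodesic, number the nodes $0,\dots,2m+1$ from the center. Define $A$ and $B$ by
$$x^{2k}_{t+1}=x_t^{2k}+x_t^{2k+1}-\tfrac12x_t^{2k-1},\qquad x_{t+1}^{2k+1}=u_t^{2k+1}\qquad(0\le k\le m),$$
with $x^{-1}=0$. All other entries are zero.

In terms of the even and odd states, $x^{\rm e}_{t+1}=x_t^{\rm e}+Yx_t^{\rm o}$, where $Y$ is the identity minus half a shift. So $\|Y\|\le\frac32$ and $\|Y^{-1}\|\le2$, and $\|A\|\le2$. The feedback $u=-Y^{-1}x^{\rm e}-x^{\rm o}$ has norm at most $3$ and sends every state to zero in two steps.

Call a geodesic *blocked* if none of its even nodes lies in $S$. On a blocked geodesic with data at the center, $y_t=\sum_k2^kx_t^{2k}$ obeys
$$y_{t+1}=y_t+2^mx_t^{2m+1}+w_t^0.$$
A $\kappa$-localized response has $x^{2m+1}\equiv0$. After a unit initial state or a unit impulse, $y_t$ therefore equals $1$ forever, whatever inputs were applied before or after. This contradicts $z\in\ell_2$.

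The geodesics are blocked independently, each with probability
$$(1-p)^{m+1}\ge(1-p)^2N^{-1+\eta/2}.$$
So the probability that none is blocked is at most $\exp(-N^{\eta/2-o(1)})$. ∎

### F.2 Proof of Theorem 5.2

**(a)** Repeat Section C.2 with $m=\kappa+1$, taking the shell $\mathcal J_k$ to be the sphere of radius $k$. Let $E_k$ consist of all signals on $\mathcal J_k$ over $0\le t<T$. Then $\dim E_m\le T\bar n\,\bar g(\kappa+1)$.

Let $\chi_k$ project onto $\mathcal N^k(i)$. For initial states in this ball, define $G^k$ by
$$u_t=0,\qquad x_{t+1}=\chi_kAx_t,\qquad v_t=-(I-\chi_k)Ax_t.$$
Its $v$-component is supported in $\mathcal J_{k+1}$. Equations (8) and (9) hold over the horizon, and the states in (9) stay in $\mathcal N^\kappa(i)$. Lemma 1(a) gives the bound.

**(b)** Choose $\beta$ with $1/(1-p)<\beta<\omega$. For every $r$, some ball of radius $r$ in the family has at least $\omega^r$ nodes. One of its spheres therefore has at least $\omega^r/(r+1)$ nodes.

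Take a breadth-first tree rooted at the center of this ball. Write $|j|$ for the depth of $j$. Let $\lambda(j)$ be the number of descendants of $j$ on the chosen sphere, counting $j$ itself.

Let $i$ maximize $\lambda(j)\beta^{|j|}$. Comparison with the root gives $\lambda(i)\ge(\omega/\beta)^r/(r+1)$. For large $r$ this exceeds $\bar g(\kappa)$, so the sphere lies at least $\kappa+1$ levels below $i$.

For descendants $j$ of $i$, put $\mu(j)=\lambda(j)/\lambda(i)$. At each level $k\le\kappa+1$ below $i$, these weights sum to one. By the choice of $i$, each is at most $\beta^{-k}$.

Call a node $j$ at level $\kappa+1$ below $i$ *open* if the tree path from $i$ to $j$, excluding $i$, avoids $S$. Put
$$Z=(1-p)^{-(\kappa+1)}\sum_{j\text{ open}}\mu(j).$$
Then $\mathbb EZ=1$. Grouping pairs of nodes by their last common ancestor gives
$$\mathbb EZ^2\le\sum_{k=0}^{\kappa+1}(1-p)^{-k}\sum_{a\text{ at level }k}\mu(a)^2\le\sum_{k\ge0}\big(\beta(1-p)\big)^{-k}=:1/c.$$
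By the Cauchy–Schwarz inequality, an open node exists with probability at least $c$. This constant does not depend on $\kappa$.

Let $\Delta$ bound the degrees. Set $A^{jk}=1/(2\Delta)$ when $k$ is the parent of $j$, and set all other entries to zero. Then $\|A\|\le\frac12$.

Start from a unit state at $i$. If $j$ is open, no input acts on the path to $j$, so
$$x^j_{\kappa+1}=(2\Delta)^{-(\kappa+1)}\ne0$$
under every control. Since $d(i,j)=\kappa+1$, node $i$ is not $(\kappa,\kappa+1)$-localizable. ∎
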